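# Projected iterated Tikhonov in general form: convergence, rates, and saturation under a link condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
The projected iterated Tikhonov method of Buccini, Gazzola, Onisk, Pasha, and Reichel applies a regularization operator $L$ in a Krylov subspace that depends on the noisy data but not on $L$. Its known convergence theory concerns a fixed reduced problem. This paper shows that the method, started at zero, converges to the minimal-norm solution of the original equation $Ax=b$ in Hilbert space as the noise level tends to zero. The convergence is uniform over all Krylov dimensions for which the iteration can be carried out. We assume that $\|Lx\|+\|Ax\|$ is equivalent to $\|\psi(|A|)x\|$ for some nonincreasing function $\psi\ge1$. Thus $L$ may be unbounded, may have a null space, and need not commute with $A$. When $\psi(\sigma)=\sigma^{-s}$, suitable source conditions give the classical optimal rates up to the order $(2s+1)/(2s+2)$. For compact $A$ of infinite rank and a noncommuting penalty, this order cannot be exceeded uniformly in the Krylov dimension. The results apply to the Golub-Kahan process and, for self-adjoint positive $A$, to the Arnoldi process.

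**Keywords** Inverse problems · Iterated Tikhonov regularization · Krylov subspaces · Convergence rates · Saturation

## 1 Introduction

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, whose range need not be closed. We seek the minimal-norm solution $x^\dagger$ of the consistent equation $Ax=b$ from data $b^\delta$ such that

$$\|b^\delta-b\|\le\delta, \tag{1}$$

where $\delta>0$ is known. Given a linear regularization operator $L$ from $\mathcal D(L)\subset X$ into a Hilbert space, the iterated Tikhonov method computes

$$x^{(k+1)}=x^{(k)}+(A^*A+\mu_kL^*L)^{-1}A^*(b^\delta-Ax^{(k)}),\qquad k=0,1,\dots. \tag{2}$$

The Projected Iterated Tikhonov (PIT) method of Buccini, Gazzola, Onisk, Pasha, and Reichel [1] carries out (2) in a Krylov subspace of dimension $p$. As in Hochstenbach and Reichel [2], this subspace is generated without using $L$. The parameters $\mu_k$ are determined by the residual reduction rule of Donatelli and Hanke [3]; see also [4].

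The main results of [1], Theorems 4 and 5, state that the iterates for exact data, and the stopped iterates as $\delta\to0$, converge to a solution of the reduced system. The reduced matrix is held fixed there, although it depends on $b^\delta$ and its size generally has to grow as $\delta$ decreases. The analysis also assumes that $L$ is injective on the subspace and that the reduced system is consistent [1, eq. (18)], which happens only when the Krylov process breaks down. It gives no bound for the distance to $x^\dagger$.

More is known when either the projection or the operator $L$ is absent. Rates for (2) with $L=I$ are proved in [5, 6]. Unprojected methods in Hilbert scales are analyzed by Natterer [7] and by Jin and Tautenhahn [8]. The conjugate gradient method with the discrepancy principle is of optimal order [9, 10], and Kindermann [11] extends this result to rational Krylov methods. Error estimates for the Golub-Kahan-Tikhonov method and its iterated version are derived in [12, 13] for $L=I$; the rates in [13, Section 5] require a low-rank approximation of $A$ with error $O(\delta)$. The randomized methods in [14] are shown to converge to solutions of projected problems. We do not know of a convergence rate result that combines a general $L$ with a noise-dependent Krylov subspace generated independently of $L$.

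This combination causes two difficulties. The iterates are not obtained from the data by a spectral filter of $A^*A$, and the noise can make $\|Lv\|$ arbitrarily large for normalized Krylov vectors $v$. We overcome both under a link condition, stated in (7) below, which compares $L$ with a nonincreasing function $\psi$ of $|A|=(A^*A)^{1/2}$. We consider the Golub-Kahan process and, for self-adjoint positive $A$, the Arnoldi process.

Theorem 5 bounds the distance from the computed solution to $x^\dagger$, with a constant that is independent of $p$ and depends on $A$ and $L$ only through the constant in the link condition. For $x^{(0)}=0$ it yields convergence for every $x^\dagger$, even when $x^\dagger\notin\mathcal D(L)$ (Theorem 6). If $\psi(\sigma)=\sigma^{-s}$, it also yields the rate $\delta^{\nu/(\nu+1)}$ for $x^\dagger\in\mathcal R(|A|^\nu)$ and $0<\nu\le 2s+1$, under an additional condition on $L^*Lx^\dagger$ when $\nu>s$ (Theorem 7). For compact $A$ of infinite rank, Theorem 8 shows that the bound $\nu\le2s+1$ is sharp, in the worst case over $p$, whenever the penalty couples two different singular subspaces of $A$.

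Section 2 describes the method and the link condition, and Section 3 contains the analysis. Section 4 presents examples, including one in which PIT diverges because $\psi$ is not monotone. Section 5 concludes the paper.

## 2 Projection methods and the PIT iteration

We scale the equation so that $\|A\|\le1$ and regard $|A|$ as an operator on $X_0=\mathcal N(A)^\perp$. Its spectral projector for the interval $(0,t]$ is denoted by $E_t$. Two projection methods are treated together.

(i) *Golub-Kahan process.* The operator $A$ is arbitrary. Put $m=2$, $H=A^*A$, and $g=A^*b^\delta$.

(ii) *Arnoldi process.* Here $X=Y$, and $A$ is self-adjoint and positive, that is, $\langle Ax,x\rangle>0$ for $x\neq0$. Put $m=1$, $H=A$, and $g=b^\delta$.

In both cases $H=|A|^m$ on $X_0$ and $g\in X_0$. The solution subspace is

$$\mathcal V_p=\operatorname{span}\{g,Hg,\dots,H^{p-1}g\}\cap\mathcal D(L). \tag{3}$$

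The intersection has no effect for matrices. Note that $A$ is injective on $\mathcal V_p$.

Let $f$ be a bounded Borel function on $[0,1]$ and put $\varrho(\lambda)=1-\lambda f(\lambda)$. The residual $b^\delta-Af(H)g$ equals $\varrho(AA^*)b^\delta$ in case (i) and $\varrho(A)b^\delta$ in case (ii). Hence

$$\|b^\delta-Af(H)g\|\le\delta\sup_{[0,1]}|\varrho|+\|A\varrho(H)x^\dagger\|. \tag{4}$$

Fix $\rho\in(0,\frac12)$, $q\in(2\rho,1)$, and $\tau\ge(1+2\rho)/(1-2\rho)$. Equality gives the value of $\tau$ in [1, Algorithm 1]. Let $x^{(0)}\in\mathcal V_p$ and $r^{(k)}=b^\delta-Ax^{(k)}$. While $\|r^{(k)}\|>\tau\delta$, set

$$q_k=\max\Big\{q,\;2\rho+\frac{(1+\rho)\delta}{\|r^{(k)}\|}\Big\} \tag{5}$$

and $x^{(k+1)}=x^{(k)}+h^{(k)}$, where $h^{(k)}\in\mathcal V_p$ and $\omega_k\ge0$ satisfy

$$\langle Lh^{(k)},Lu\rangle=\omega_k\langle r^{(k+1)},Au\rangle\quad\text{for all }u\in\mathcal V_p,\qquad \|r^{(k+1)}\|=q_k\|r^{(k)}\|. \tag{6}$$

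With $\mu_k=1/\omega_k$, these are equations (13) and (14) of [1], written without a basis. The value $\omega_k=0$ can occur only if $L$ has a nonzero null vector in $\mathcal V_p$, a case that is excluded in [1].

We call a run *complete* if (6) has been solved in every step up to the first index $N$ with $\|r^{(N)}\|\le\tau\delta$. Its output is $x^*=x^{(N)}$. All statements about $x^*$ hold for every complete run in exact arithmetic.

**Link condition.** There are a nonincreasing function $\psi:(0,1]\to[1,\infty)$ and a constant $\kappa\ge1$ such that $\mathcal D:=\mathcal D(L)\cap X_0$ is the domain of $\psi(|A|)$ and

$$\|Lx\|\le\|x\|_\psi:=\|\psi(|A|)x\|\le\kappa\big(\|Lx\|+\|Ax\|\big),\qquad x\in\mathcal D. \tag{7}$$

Multiplying $L$ by a positive number does not change the iterates, so the constant one in the first inequality is only a normalization. No growth restriction is imposed on $\psi$.

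If $L$ is bounded and $\|Lx\|+\|Ax\|\ge c\|x\|$ on $X_0$ for some $c>0$, then (7) holds after scaling with $\psi\equiv1$. This includes every pair of matrices. For discretized differential operators, a nonconstant $\psi$ can keep $\kappa$ bounded as the discretization is refined; see Section 4.

## 3 Convergence analysis of PIT

We first study the iteration within $\mathcal V_p$, then establish a property of Krylov subspaces, and finally combine the two. Lemma 1 and Proposition 2 do not require (7).

**Lemma 1** *Let $\bar q=\max\{q,1-\rho/\tau\}$. A complete run with $N\ge1$ satisfies*

$$N\le1+\frac{\log(\|r^{(0)}\|/(\tau\delta))}{\log(1/\bar q)},\qquad \|r^{(N)}\|\ge(1+\rho+2\rho\tau)\delta. \tag{8}$$

*Every step can be carried out if there is a $v\in\mathcal V_p$ with*

$$\|Av-b^\delta\|\le(1+\rho)\delta. \tag{9}$$

*Proof* The condition on $\tau$ gives $1+\rho+2\rho\tau\le\tau-\rho$. Thus $\|r^{(k)}\|>\tau\delta$ implies $q_k\le\bar q<1$ and $q_k\|r^{(k)}\|>(1+\rho+2\rho\tau)\delta$. This shows (8).

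Assume (9), and minimize $\|Lh\|^2$ over the compact convex set of all $h\in\mathcal V_p$ with $\|r^{(k)}-Ah\|^2\le q_k^2\|r^{(k)}\|^2$. The vector $v-x^{(k)}$ is strictly feasible. Therefore a minimizer satisfies the first equation in (6) with a Lagrange multiplier $\omega_k\ge0$. If the constraint is active, the second equation holds as well. Otherwise $\omega_k=0$ and $Lh=0$, and a suitable multiple of $h$ satisfies both equations. □

Condition (9) can be met for all large $p$ if $\psi(\sigma)=O(\sigma^{-s})$ for some $s$. Indeed, fix an integer $j\ge\max\{s,0\}$ and let $f(\lambda)=(1-(1-\lambda^{j+1})^i)/\lambda$. This polynomial is divisible by $\lambda^j$, so $f(H)g\in\mathcal D$. The right-hand side of (4) tends to $\delta$ as $i\to\infty$.

As in [1], we use the generalized singular value decomposition (GSVD). It provides a basis $\{\varphi_i\}$ of $\mathcal V_p$ such that the $A\varphi_i$ are orthonormal and the $L\varphi_i$ are orthogonal. Put $\ell_i=\|L\varphi_i\|$ and $r_i^{(k)}=\langle r^{(k)},A\varphi_i\rangle$. The first equation in (6) becomes

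$$(\ell_i^2+\omega_k)\,r_i^{(k+1)}=\ell_i^2\,r_i^{(k)}. \tag{10}$$

Let $\Omega=\sum_{k<N}\omega_k$. Define $\pi_i=\prod_{k<N}(1+\omega_k/\ell_i^2)^{-1}$ if $\ell_i>0$, and $\pi_i=0$ if $\ell_i=0$. We then have the standard filter inequalities (cf. [5, 8])

$$0\le\pi_i\le1,\qquad\Omega\pi_i\le\ell_i^2,\qquad\ell_i^2(1-\pi_i)\le\Omega. \tag{11}$$

By (10), $r_i^{(N)}=\pi_ir_i^{(0)}$ whenever $\ell_i>0$. If $\Omega>0$, this identity also holds when $\ell_i=0$. To see this, note that a step with $\omega_k>0$ annihilates the residual components with $\ell_i=0$. The next step cannot have $\omega_{k+1}=0$, because a correction in $\mathcal N(L)$ could not then reduce the residual. Hence $\omega_{N-1}>0$.

**Proposition 2** *Let $v\in\mathcal V_p$ satisfy (9), and let $D,R\ge0$ be such that*

$$\langle L(v-x^{(0)}),Lu\rangle\le D\|Lu\|+R\|Au\|\qquad\text{for all }u\in\mathcal V_p. \tag{12}$$

*Then $\|L(x^*-v)\|\le\rho^{-1}\big(D+\sqrt{2\tau R\delta}\big)$.*

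*Proof* Write $v-x^{(0)}=\sum a_i\varphi_i$ and $\varepsilon_i=\langle b^\delta-Av,A\varphi_i\rangle$, so that $r_i^{(0)}=a_i+\varepsilon_i$. If $r_\perp$ is the component of $b^\delta$ orthogonal to $A\mathcal V_p$, then

$$\sum\varepsilon_i^2+\|r_\perp\|^2\le(1+\rho)^2\delta^2.$$

Take $u=\sum\pi_ia_i\varphi_i$, and put $P=\|Au\|$ and $Q=\|Lu\|$. By (11) and (12),

$$\max\{Q^2,\Omega P^2\}\le\sum\ell_i^2\pi_ia_i^2\le DQ+RP.$$

It follows that both $Q$ and $\sqrt\Omega\,P$ are at most $D+\sqrt{RP}$. Moreover, $P\le\|r^{(N)}\|+(1+\rho)\delta\le2\tau\delta$.

If $\Omega>0$, then $r_i^{(N)}=\pi_i(a_i+\varepsilon_i)$ for all $i$. Hence $\|r^{(N)}\|\le P+(1+\rho)\delta$, and (8) gives $P\ge2\rho\tau\delta$. Consequently $\sqrt\Omega\,\tau\delta\le\sqrt\Omega\,P/(2\rho)$, which is also true when $\Omega=0$.

For $\ell_i>0$, the coefficient of $\varphi_i$ in $v-x^*$ is $\pi_ia_i-(1-\pi_i)\varepsilon_i$. Using (11) once more, we obtain

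$$\|L(v-x^*)\|\le Q+\sqrt\Omega\,(1+\rho)\delta\le\Big(1+\frac1{2\rho}\Big)\big(D+\sqrt{2\tau R\delta}\big).$$

The assertion follows because $\rho<\frac12$. □

Proposition 2 alone is not enough, since every $v\in\mathcal V_p$ that satisfies (9) may have a very large penalty. We will show that a Krylov vector that strongly amplifies the noise can be used to construct another vector in the same subspace, which fits the data and has a much smaller penalty.

The tool is the following lemma. Its proof adapts the classical technique of interpolating a step function at the zeros of a real-rooted function. This technique is familiar from the Chebyshev-Markov-Stieltjes inequalities and from the work of Holt and Vaaler [15] and Littmann [16].

**Lemma 3** *Let $U$ be a real polynomial, let $\zeta\ge0$ satisfy $U(\zeta)\ne0$, and let $\alpha>0$. Denote the indicator function of $(\zeta,\infty)$ by $\chi$. There is a real polynomial $W$ with $\deg W\le\deg U$ such that*

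$$|(\lambda+\alpha)W(\lambda)-\chi(\lambda)|\le\frac{|U(\lambda)|}{|U(\zeta)|}\qquad\text{for all }\lambda\ge0.$$

*Proof* Write $U(\lambda)/U(\zeta)=\prod_i(1+\gamma_i(\lambda-\zeta))$ with $\gamma_i\in\mathbb C$. Replacing each $\gamma_i$ by its real part increases neither the degree nor the modulus on the real axis. We may therefore assume that $U$ has only real zeros and that $U(\zeta)=1$.

Factor $U=U_-U_+$, where $U_-(\lambda)=\prod_{i=1}^l(\lambda-\xi_i)$ collects the zeros smaller than $\zeta$. Then $U_+$ is a positive multiple of a product of factors $\eta-\lambda$ with $\eta>\zeta$. The function $F=1/U_+$ and all its derivatives are nonnegative on $(-\infty,\zeta]$. Its divided differences with nodes in this interval are therefore nonnegative and nondecreasing in each node.

Let $J$ be the Hermite interpolant of $F$ of degree at most $l$ at the nodes $\xi_1,\dots,\xi_l$ and $\xi_{l+1}=-\alpha$. Put $S=1-U_+J$. Then $\deg S\le\deg U$ and $S(-\alpha)=0$, so $W=S/(\lambda+\alpha)$ is a polynomial. The interpolation error formula and the Newton form of $J$ give

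$$S(\lambda)=U(\lambda)\,(\lambda+\alpha)F[\xi_1,\dots,\xi_{l+1},\lambda],\qquad 0\le\lambda\le\zeta,$$

$$1-S(\lambda)=U(\lambda)\sum_{i=0}^{l}\frac{F[\xi_1,\dots,\xi_{i+1}]}{\prod_{k=i+1}^{l}(\lambda-\xi_k)},\qquad\lambda\ge\zeta.$$

The factor multiplying $U(\lambda)$ is nonnegative and nondecreasing in the first formula, and nonnegative and nonincreasing in the second. At $\lambda=\zeta$ the two factors add up to one. Each is therefore at most one on its interval. □

For an integer $n\ge1$, we consider thresholds $t\in(0,1]$ that satisfy

$$G_n(t):=\|A(I+t^{-m}H)^{-n}x^\dagger\|\le2^{-n-1}\rho\delta. \tag{13}$$

All sufficiently small $t$ do so. Neither $n$ nor $t$ is used by the algorithm.

The next result is the main step of the analysis. It says that a Krylov vector whose penalty below the threshold is nearly minimal has a small norm there, however large the minimal penalty may be.

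**Proposition 4** *Assume (7) and (13). Let $x\in\mathcal V_p$ satisfy $\|Ax-b^\delta\|\le\tau\delta$. Suppose that, for some $C_0\ge1$ and $\beta\ge0$,*

$$\|E_tx\|_\psi\le C_0\|E_tv\|_\psi+\psi(t)\beta \tag{14}$$

*for every $v\in\mathcal V_p$ that satisfies (9). There need not be any such $v$. Then*

$$\|E_tx\|\le C\delta/t+4\beta,$$

*where $C$ depends only on $n$, $\rho$, $\tau$, and $C_0$.*

*Proof* Define $c_1,\dots,c_n$ by the partial fraction expansion

$$\prod_{i=1}^n\frac1{1+i\lambda}=\sum_{i=1}^n\frac{c_i}{1+i\lambda}.$$

Then $\sum c_i=1$. Put $c=\sum i|c_i|$ and $K=c\max\{4C_0,\,2^{n+2}\tau/\rho\}$.

*Step 1: decomposition of $x$.* Let $v_0=x$. For $j\ge1$, let $v_j$ minimize $\|E_tv\|_\psi$ over the nonempty compact set

$$\{v\in\mathcal V_p:\|Av-b^\delta\|\le2^{nj}\tau\delta\}.$$

We take $v_j=0$ when this set contains zero, as it does for all large $j$. With $w_j=v_j-v_{j+1}$, we have the finite sum $x=\sum_{j\ge0}w_j$ and

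$$\|Aw_j\|\le2^{n+1}2^{nj}\tau\delta. \tag{15}$$

Put $\beta_0=\beta$ and $\beta_j=0$ for $j\ge1$. Since $\|E_tv_{j+1}\|_\psi\le\|E_tv_j\|_\psi$, we have $\|E_tw_j\|_\psi\le2\|E_tv_j\|_\psi$. Using (14) for $j=0$ and minimality for $j\ge1$, we obtain

$$\|E_tw_j\|_\psi\le2C_0\|E_tv\|_\psi+2\psi(t)\beta_j\quad\text{if }v\in\mathcal V_p,\ \|Av-b^\delta\|\le2^{nj}(1+\rho)\delta. \tag{16}$$

Fix $j$, and put $T=2^jt^m$ and $\varepsilon=\|E_tg\|/T$. By (13), $\|AE_tx^\dagger\|\le2^nG_n(t)\le\delta$. Hence

$$\|E_tg\|\le t^{m-1}\big(\|AE_tx^\dagger\|+\delta\big)\le2t^{m-1}\delta,$$

and so $\varepsilon\le2^{1-j}\delta/t$. It suffices to prove that

$$\|E_tw_j\|\le2K\varepsilon+4\beta_j, \tag{17}$$

since summation over $j$ then gives the assertion with $C=8K$.

Write $w_j=U(H)g$ with $\deg U\le p-1$. If $|U|<K/T$ on $(0,t^m]$, then $\|E_tw_j\|\le K\varepsilon$ and (17) holds. Otherwise, let $z$ be the largest number in $(0,t]$ with $|U(z^m)|\ge K/T$. Then

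$$\|(E_t-E_z)w_j\|\le K\varepsilon, \tag{18}$$

and it remains to estimate $E_zw_j$.

*Step 2: a comparison vector.* Let $\chi$ be the indicator function of $(z^m,\infty)$, and define $f(\lambda)=\sum_{i=1}^nc_i/(\lambda+T/i)$. For $\lambda\ge0$,

$$|f(\lambda)|\le\frac cT,\qquad1-\lambda f(\lambda)=\prod_{i=1}^n\Big(1+\frac{i\lambda}T\Big)^{-1}.$$

Apply Lemma 3 with $\zeta=z^m$ and $\alpha=T/i$, for $i=1,\dots,n$, and combine the resulting polynomials with the coefficients $c_i$. This gives a polynomial $W$ of degree at most $p-1$ with $|W-\chi f|\le(c/K)|U|$ on $[0,\infty)$. Thus $W=\chi f+\theta U$ for a Borel function $\theta$ with $|\theta|\le c/K$. Define

$$v=W(H)g=v'+\theta(H)w_j,\qquad v'=(I-E_z)f(H)g.$$

Both summands belong to $\mathcal D$, because $\psi$ is bounded on $(z,1]$ and $w_j\in\mathcal D$. Hence $v\in\mathcal V_p$.

The function $\varrho=1-\lambda\chi f$ takes values in $[0,1]$. Since $z^m\le T$, it also satisfies

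$$\varrho(\lambda)\le2^n(1+\lambda/T)^{-n}\le2^n2^{nj}(1+\lambda/t^m)^{-n}.$$

Now (4) and (13) give $\|Av'-b^\delta\|\le2^{nj}(1+\rho/2)\delta$. By (15) and the choice of $K$, we have $\|A\theta(H)w_j\|\le2^{nj}\rho\delta/2$. Therefore $v$ may be used in (16).

*Step 3: conclusion.* Since $\psi\le\psi(z)$ on $(z,t]$,

$$\|E_tv\|_\psi\le c\,\psi(z)\varepsilon+\frac cK\|E_tw_j\|_\psi.$$

We insert this bound into (16), and use $4C_0c\le K$ and $\psi(t)\le\psi(z)$, to obtain

$$\|E_tw_j\|_\psi\le\psi(z)(K\varepsilon+4\beta_j).$$

Since $\psi\ge\psi(z)$ on $(0,z]$, it follows that $\|E_zw_j\|\le K\varepsilon+4\beta_j$. Together with (18), this proves (17). □

To state the error bound, let $x_t=(I-E_t)x^\dagger\in\mathcal D$. Define $d(t)$ as the smallest $d\ge0$ such that

$$\langle L(x_t-x^{(0)}),Lu\rangle\le d\,\psi(t)\Big(\|u\|_\psi+\frac{\psi(t)}t\|Au\|\Big)\qquad\text{for all }u\in\mathcal D. \tag{19}$$

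This quantity resembles the distance functions used with approximate source conditions [17]. It is always finite, because

$$d(t)\le\|x_t-x^{(0)}\|_\psi/\psi(t). \tag{20}$$

When $x^{(0)}=0$, it depends on neither $b^\delta$ nor $p$.

**Theorem 5** *Assume (1) and (7), and let $n\ge1$ and $t\in(0,1]$ satisfy (13). For every $p$, the output of every complete run satisfies*

$$\|x^*-x^\dagger\|\le\|E_tx^\dagger\|+C\Big(\frac\delta t+d(t)\Big), \tag{21}$$

*where $C$ depends only on $n$, $\rho$, $\tau$, and $\kappa$.*

*Proof* Every $v\in\mathcal V_p$ with $\|Av-b^\delta\|\le\tau\delta$ satisfies

$$\|(I-E_t)(v-x^\dagger)\|\le\|A(v-x^\dagger)\|/t\le2\tau\delta/t. \tag{22}$$

Let $v\in\mathcal V_p$ satisfy (9). By (22),

$$\|L(v-x_t)\|\le\|v-x_t\|_\psi\le\|E_tv\|_\psi+2\tau\psi(t)\delta/t.$$

Combining this with (7), (19), and $\psi(t)/t\ge1$, we see that (12) holds with

$$D=\|E_tv\|_\psi+\psi(t)\Big(\frac{2\tau\delta}t+\kappa d(t)\Big),\qquad R=\frac{2\kappa\,\psi(t)^2d(t)}t.$$

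Put $\gamma=\delta/t+d(t)$. Then $\sqrt{2\tau R\delta}\le\sqrt{\tau\kappa}\,\psi(t)\gamma$ and $\delta\le\psi(t)\gamma$. Proposition 2 and (7) yield

$$\|x^*-v\|_\psi\le\kappa\big(\|L(x^*-v)\|+2\tau\delta\big)\le\frac\kappa\rho\|E_tv\|_\psi+C_1\psi(t)\gamma,$$

where $C_1$ depends only on $\rho$, $\tau$, and $\kappa$. Thus $x^*$ satisfies (14) with $C_0=1+\kappa/\rho$ and $\beta=C_1\gamma$. Proposition 4 bounds $\|E_tx^*\|$ by a multiple of $\gamma$. Finally, (22) with $v=x^*$ gives

$$\|x^*-x^\dagger\|\le\|E_tx^\dagger\|+\|E_tx^*\|+2\tau\delta/t,$$

and (21) follows. □

The rule (5) enters this proof only through the strict decrease of the residual norms and the bounds on the final residual. Theorem 5 and the next two theorems therefore also hold for a single step with $\|r^{(1)}\|=\tau\delta$. This is the non-iterated projected method in general form with the discrepancy principle; cf. [2].

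From now on $x^{(0)}=0$. Let $\mathcal E(\delta)$ denote the supremum of $\|x^*-x^\dagger\|$ over all data satisfying (1), all $p$, and all complete runs.

**Theorem 6** *Assume (7). Then $\mathcal E(\delta)\to0$ as $\delta\to0$, for every $x^\dagger\in X_0$.*

*Proof* We first show that $d(t)\to0$ as $t\to0$. If $\psi$ is unbounded, this follows from (20) and dominated convergence. Indeed, $\psi(\sigma)/\psi(t)\le1$ for $\sigma>t$, and this quotient tends to zero for each fixed $\sigma$.

If $\psi$ is bounded, then $L$ is bounded on $\mathcal D=X_0$. There is then a $y\in X_0$ with $\langle Lx^\dagger,Lu\rangle=\langle y,u\rangle$ for all $u\in X_0$. Splitting the spectrum at $\sqrt t$ gives

$$\langle Lx_t,Lu\rangle\le\big(\|LE_tx^\dagger\|+\|E_{\sqrt t}\,y\|\big)\|u\|_\psi+t^{-1/2}\|y\|\,\|Au\|.$$

Hence $d(t)\le\|LE_tx^\dagger\|+\|E_{\sqrt t}\,y\|+\sqrt t\,\|y\|\to0$.

The function $\xi\mapsto\xi(1+\xi^m)^{-2}$ is bounded on $[0,\infty)$ and vanishes at infinity. Dominated convergence therefore gives $G_2(t)=o(t)$. For fixed $\varepsilon>0$, the threshold $t=\delta/\varepsilon$ thus satisfies (13) with $n=2$ for all small $\delta$. Theorem 5 shows that $\limsup_{\delta\to0}\mathcal E(\delta)\le C\varepsilon$, and $\varepsilon$ is arbitrary. □

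In particular, the limit does not depend on $L$. We turn to convergence rates.

**Theorem 7** *Assume (7) with $\psi(\sigma)=\sigma^{-s}$, $s\ge0$. Let $x^\dagger=|A|^\nu w$, where $\|w\|\le M$ and $0<\nu\le2s+1$. If $\nu>s$, assume in addition that*

$$\langle Lx^\dagger,Lu\rangle\le M\,\big\||A|^{\nu-2s}u\big\|\qquad\text{for all }u\in\mathcal D. \tag{23}$$

*Then*

$$\mathcal E(\delta)\le C\,M^{1/(\nu+1)}\delta^{\nu/(\nu+1)},\qquad0<\delta\le M,$$

*where $C$ depends only on $\nu$, $\rho$, $\tau$, and $\kappa$.*

*Proof* Let $n=\lceil\nu+1\rceil$. Then $G_n(t)\le Mt^{\nu+1}$ and $\|E_tx^\dagger\|\le Mt^\nu$. If $\nu\le s$, then (20) gives $d(t)\le Mt^\nu$. If $s<\nu\le2s+1$, then splitting the spectrum at $t$ gives

$$\big\||A|^{\nu-2s}u\big\|\le t^{\nu-s}\|u\|_\psi+t^{\nu-2s-1}\|Au\|.$$

In this case we also have $|\langle LE_tx^\dagger,Lu\rangle|\le Mt^{\nu-s}\|u\|_\psi$. Together with (23), these bounds show that $d(t)\le2Mt^\nu$. In either case, apply Theorem 5 with $t$ defined by $Mt^{\nu+1}=2^{-n-1}\rho\delta$. □

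The exponent $\nu/(\nu+1)$ is the optimal one for the source set $\{|A|^\nu w:\|w\|\le M\}$ when the range of $A$ is not closed [10, Section 3.2]. Condition (23) is a weak form of $L^*Lx^\dagger\in\mathcal R(|A|^{\nu-2s})$. It is automatic when $L=|A|^{-s}$.

Iterating Tikhonov regularization normally removes its saturation [5]. The next theorem shows that projection can bring the saturation back. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

**Theorem 8** *Let $A$ be compact and of infinite rank, and assume (7) with $\psi(\sigma)=\sigma^{-s}$, $s\ge0$. Suppose that $\langle Le,Le'\rangle\ne0$ for two unit eigenvectors $e,e'\in X_0$ of $|A|$ with different eigenvalues, and let $x^\dagger=e$. Let $e_j\in X_0$ be unit eigenvectors of $|A|$ with eigenvalues $t_j\to0$, and put*

$$\gamma_j=|\langle Le,Le_j\rangle|+t_j|\langle Le,Le'\rangle|.$$

*For all large $j$ there are noise levels $\delta_j\asymp\gamma_jt_j^{2s+1}$, tending to zero, and data satisfying (1), for which PIT with $p=2$ can be completed and*

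$$\|x^*-x^\dagger\|\ge\frac{\delta_j}{2t_j}\ge c\,\delta_j^{(2s+1)/(2s+2)}. \tag{24}$$

*The constant $c>0$ does not depend on $j$.*

*Proof* All constants in this proof are independent of $j$. Write $t=t_j$, and let $\sigma$ be the eigenvalue of $e$. Choose the sign in $u=e_j\pm te'$ so that $|\langle Le,Lu\rangle|=\gamma_j$. For large $j$ we have $Au\perp Ae$ and $t\le\|Au\|\le\sqrt2\,t$, and (7) gives $\|Lu\|\asymp t^{-s}$.

Consider the form $\langle L\cdot,L\cdot\rangle$ in the basis $\hat e=e/\sigma$, $\hat u=u/\|Au\|$. Its first diagonal entry is constant, and its second is $\asymp t^{-2s-2}$. Its off-diagonal entry has modulus $\asymp\gamma_j/t$, which is $O(t^{-s-1})$ by the Cauchy-Schwarz inequality. A GSVD basis of $\operatorname{span}\{e,u\}$ is therefore given by

$$\varphi_1=\hat e\cos\vartheta-\hat u\sin\vartheta,\qquad\varphi_2=\hat e\sin\vartheta+\hat u\cos\vartheta,\qquad|\vartheta|\asymp\gamma_jt^{2s+1}=O(t^{s+1}).$$

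It satisfies $\ell_1\le\|L\hat e\|$, $\ell_2\ge\|L\hat u\|$, $\|\varphi_1\|=O(1)$, and $\|\varphi_2\|\ge\cos\vartheta/(\sqrt2\,t)$. Define

$$\delta=\delta_j=|\langle b,A\varphi_2\rangle|=\sigma|\sin\vartheta|.$$

Since $\gamma_j\ge t|\langle Le,Le'\rangle|$, the quotient $\delta/t^{2s+2}$ is bounded below by a positive constant. This gives the second inequality in (24).

Choose $y\in\operatorname{span}\{e_j,e'\}$ with $(H-\sigma^mI)Hy=u$, and let $b^\delta=A(e+\eta y)$ with $\eta>0$. Then

$$\mathcal V_2=\operatorname{span}\{\sigma^me+\eta Hy,\;u\}.$$

For fixed $j$, this space tends to $\operatorname{span}\{e,u\}$ as $\eta\to0$, within a fixed three-dimensional subspace of $\mathcal D$. Since $\ell_1\ne\ell_2$, its GSVD basis converges as well, up to signs. We keep the notation $\varphi_i,\ell_i$ for the GSVD of $\mathcal V_2$. For every sufficiently small $\eta$, condition (1) holds, and

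$$\ell_1+\|\varphi_1\|\le C,\qquad\ell_2\ge\frac1{Ct},\qquad\|\varphi_2\|\ge\frac{0.7}t,\qquad|r_2^{(0)}|\ge0.9\,\delta,$$

$$\|b^\delta-r_1^{(0)}A\varphi_1\|\le(1+\rho)\delta,\qquad\|x^\dagger-r_1^{(0)}\varphi_1-r_2^{(0)}\varphi_2\|\le\delta.$$

In particular, (9) holds, and the run can be completed.

By (10), $|r_2^{(k)}|$ is nonincreasing in $k$. Hence $\|r^{(k+1)}\|\le|r_1^{(k+1)}|+(1+\rho)\delta$. Now (5) and (6) give $|r_1^{(k+1)}|\ge2\rho\|r^{(k)}\|$, and (10) shows that $\omega_k\le\ell_1^2/(2\rho)$. By Lemma 1, $\Omega=O(\log(1/t))$. It follows from (11) that

$$1-\pi_2\le\Omega/\ell_2^2=O(t^2\log(1/t)).$$

Since $x^*=(r_1^{(0)}-r_1^{(N)})\varphi_1+(1-\pi_2)r_2^{(0)}\varphi_2$, we conclude that

$$\|x^*-x^\dagger\|\ge0.63\,\pi_2\,\frac\delta t-(C\tau+1)\delta\ge\frac\delta{2t}$$

for large $j$. □

For injective $A$ and bounded $L$, the vectors $e,e'$ in Theorem 8 exist exactly when $L^*L$ does not commute with $A^*A$. The solution $x^\dagger=e$ belongs to $\mathcal R(|A|^\nu)$ for every $\nu$.

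The theorem also shows that a condition of the type (23) is needed. If $\mathcal E(\delta)=O(\delta^{\nu/(\nu+1)})$ in the setting of Theorem 8, then (24) implies $\delta_j=O(t_j^{\nu+1})$. Therefore $|\langle Lx^\dagger,Le_j\rangle|=O(t_j^{\nu-2s})$, which is (23) tested with the vectors $\pm e_j$.

## 4 Examples

The first two examples are periodic models related to the test problems in [1]. In both, $X=Y=L^2(\mathbb T^2)$, the Sobolev spaces are denoted by $\mathcal H^r$, and $L$ is a suitable multiple of the Laplacian. Thus $L$ is unbounded and has a nontrivial null space. The last two examples concern the limits of the theory.

**Example 1 - Gaussian deblurring** Let $A$ multiply the Fourier coefficient with index $k\in\mathbb Z^2$ by $\exp(-k^T\Sigma k)$, where $\Sigma$ is symmetric positive definite. Then (7) holds with $\psi(\sigma)=1+\log(1/\sigma)$. The same $\kappa$ serves for all matrices obtained by truncating the Fourier series.

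Let $x^\dagger\in\mathcal H^r$ with $r>0$. Then $\|E_tx^\dagger\|=O(\psi(t)^{-r/2})$. Splitting the spectrum at $\sqrt t$ also gives $G_2(t)=O(t\psi(t)^{-r/2})$ and

$$\langle Lx_t,Lu\rangle\le\big\||A|^{-1}\psi(|A|)^2x_t\big\|\,\|Au\|\le Ct^{-1}\psi(t)^{2-r/2}\|Au\|.$$

Thus $d(t)=O(\psi(t)^{-r/2})$. Taking for $t$ a small multiple of $\delta|\log\delta|^{r/2}$ in Theorem 5, we obtain $\mathcal E(\delta)=O(|\log\delta|^{-r/2})$ for both projection methods.

**Example 2 - finitely smoothing operators** Let $A^*A$ be an injective, classical, elliptic pseudodifferential operator of order $-2a<0$. The value $a=\frac12$ is the smoothing order of the X-ray transform. By Seeley's theorem on powers of elliptic operators [18], $\||A|^{-r/a}x\|\asymp\|x\|_{\mathcal H^r}$ for every real $r$. Since $A$ does not annihilate constants, (7) holds with $\psi(\sigma)=\sigma^{-s}$ and $s=2/a$.

Let $x^\dagger\in\mathcal H^r$ and $\nu=r/a$. Then $x^\dagger\in\mathcal R(|A|^\nu)$. For $r>2$, condition (23) follows from $\Delta^2x^\dagger\in\mathcal H^{r-4}$. Theorem 7 gives

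$$\mathcal E(\delta)=O(\delta^{r/(r+a)}),\qquad0<r\le4+a.$$

These are the rate and the smoothness range of Natterer's theorem [7] for unprojected Tikhonov regularization. Here they hold in all the subspaces (3) for which the run is complete, although $A^*b^\delta$ need not belong to $\mathcal D(L)$.

**Example 3 - saturation caused by projection** Let $A$ be compact and injective on an infinite-dimensional space. Let $e,e'$ be unit eigenvectors of $|A|$ with different eigenvalues, and define

$$Lx=\tfrac13\big(2x+\langle x,e\rangle e'+\langle x,e'\rangle e\big).$$

Then (7) holds with $\psi\equiv1$ and $\kappa=3$, and $\langle Le,Le'\rangle=\frac49$. The solution $x^\dagger=e$ satisfies both source conditions of Theorem 7 for every $\nu>0$, with a suitable $M$. Nevertheless, Theorem 8 provides data for which the error with $p=2$ is at least $c\sqrt\delta$.

In that construction we may take $\|\eta y\|\le\delta$. For the same data and $p\ge3$, the space $\mathcal V_p=\operatorname{span}\{e,e',e_j\}$ is invariant under $H$ and $L$, so PIT coincides with the unprojected iteration (2). The error in $\operatorname{span}\{e,e'\}$ is $O(\delta)$ by the stopping rule. The $e_j$-component decouples, and by (10) its modulus is at most $\|\eta y\|$. The total error is therefore $O(\delta)$, and the loss of accuracy at $p=2$ is due to the projection alone.

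**Example 4 - divergence without monotonicity** Let $X=Y$ have the orthonormal basis $\{e\}\cup\{f_j,f_j':j\ge1\}$, and put $\delta_j=2^{-j}$. Define diagonal operators by

$$Ae=e,\qquad Af_j=(1-\delta_j^{9/2})^{1/2}f_j,\qquad Af_j'=\delta_j^2f_j',$$

$$Le=e,\qquad Lf_j=\delta_j^{-2}f_j,\qquad Lf_j'=f_j'.$$

Then $L=\psi(|A|)$ for a function $\psi\ge1$ that is not monotone. All other parts of the link condition hold.

Let $x^\dagger=e$ and $\delta=\delta_j$. We use the Golub-Kahan process with $p=2$, and choose $b^\delta$ so that

$$g=A^*b^\delta=e+\tfrac14\delta f_j+\delta^4f_j'.$$

For large $j$ we have $\|b^\delta-b\|\le\delta/2$. The space $\mathcal V_2$ is spanned by $g$ and

$$v=g-\delta^{-9/2}(I-H)g=e-S_jf_j',\qquad S_j=\delta^{-1/2}(1+o(1)).$$

Since $\|Av-b\|=O(\delta^{3/2})$, the vector $v$ satisfies (9) for large $j$. Proposition 2 with $D=\|Lv\|$ and $R=0$ gives $\|Lx^*\|=O(\delta^{-1/2})$.

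Write $x^*=\xi v+\zeta g$. The $f_j$-component of $Lx^*$ is $\zeta/(4\delta)$, so $\zeta\to0$. The $e$-component of the residual is $1-\xi-\zeta$, so $\xi\to1$. Consequently

$$\|x^*-x^\dagger\|\ge|\xi S_j-\zeta\delta^4|\to\infty.$$

Monotonicity of $\psi$ therefore cannot be omitted from Theorem 6, even when $A$ and $L$ commute.

## 5 Conclusion

Under the link condition (7), PIT started at zero is a regularization method for the original operator equation. Its error bound accounts for the dependence of the Krylov subspace on the noise and holds in every dimension for which the iteration can be completed. Neither consistency of the reduced system nor invertibility of the reduced regularization matrix is needed.

For $\psi(\sigma)=\sigma^{-s}$, the source conditions of Theorem 7 give the classical rates up to $\delta^{(2s+1)/(2s+2)}$. For compact operators of infinite rank and noncommuting penalties, this limit is sharp in the worst case over the Krylov dimension. The Arnoldi process for indefinite or nonsymmetric operators is not covered, and we have not examined whether higher rates hold for commuting penalties or for particular rules for choosing $p$.

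## References

1. Buccini, A., Gazzola, S., Onisk, L., Pasha, M., Reichel, L.: Projected iterated Tikhonov in general form with adaptive choice of the regularization parameter. Numer. Algorithms **100**, 1617–1637 (2025)
2. Hochstenbach, M.E., Reichel, L.: An iterative method for Tikhonov regularization with a general linear regularization operator. J. Integral Equ. Appl. **22**, 463–480 (2010)
3. Donatelli, M., Hanke, M.: Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring. Inverse Prob. **29**, 095008 (2013)
4. Hanke, M.: A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Prob. **13**, 79–95 (1997)
5. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
6. Hanke, M.: The regularizing Levenberg-Marquardt scheme is of optimal order. J. Integral Equ. Appl. **22**, 259–283 (2010)
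7. Natterer, F.: Error bounds for Tikhonov regularization in Hilbert scales. Appl. Anal. **18**, 29–37 (1984)
8. Jin, Q., Tautenhahn, U.: Implicit iteration methods in Hilbert scales under general smoothness conditions. arXiv:1009.3907 (2010)
9. Nemirovskii, A.S.: The regularizing properties of the adjoint gradient method in ill-posed problems. USSR Comput. Math. Math. Phys. **26**(2), 7–16 (1986)
10. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
11. Kindermann, S.: Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389 (2026)
12. Alqahtani, A., Ramlau, R., Reichel, L.: Error estimates for Golub-Kahan bidiagonalization with Tikhonov regularization for ill-posed operator equations. Inverse Prob. **39**, 025002 (2023)
13. Bianchi, D., Donatelli, M., Furchì, D., Reichel, L.: The iterated Golub-Kahan-Tikhonov method. BIT Numer. Math. **66**, 18 (2026); arXiv:2507.12307
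14. Verma, R., Bajpai, H., Giri, A.K.: Randomized Krylov-projected iterated Tikhonov regularization for large-scale ill-posed problems under a posteriori stopping rule. arXiv:2607.24138 (2026)
15. Holt, J.J., Vaaler, J.D.: The Beurling-Selberg extremal functions for a ball in Euclidean space. Duke Math. J. **83**, 203–248 (1996)
16. Littmann, F.: Entire approximations to the truncated powers. Constr. Approx. **22**, 273–295 (2005)
17. Hofmann, B.: Approximate source conditions in Tikhonov-Phillips regularization and consequences for inverse problems with multiplication operators. Math. Methods Appl. Sci. **29**, 351–371 (2006)
18. Seeley, R.T.: Complex powers of an elliptic operator. Proc. Sympos. Pure Math. **10**, 288–307 (1967)
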